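# A DICHOTOMY FOR THREE-VARIABLE DEPENDENCIES OVER SEMIGRAPHOID SEMIRINGS

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

Probability, relational databases, ranking functions and possibility theory each give a meaning to the independency statement I(X,Z,Y). All four meanings are instances of one definition over a commutative semiring. Geiger [1], after proving that d-separation has no finite complete set of Horn axioms, asked for a common setting in which results, such as solutions of the membership problem, could pass between databases and other dependency models.

We determine how far such solutions can pass in the semiring setting. We consider variables with finite domains and every commutative semiring whose independence relation obeys the semigraphoid axioms. An explicit algebraic condition divides these semirings into two kinds.

- For the first kind, the valid Horn axioms are exactly those of embedded multivalued dependencies (EMVDs). Membership is decidable for statements with three variables and undecidable for statements with four.
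- For every other such semiring, membership is undecidable already when each statement mentions at most three single variables. This holds even among axioms that are valid in all directed acyclic graphs (DAGs).

One family of axioms proves undecidability for all semirings of the second kind at once.

Section 2 gives the terminology, the earlier work and the main theorem. Section 3 proves undecidability for three variables. Section 4 treats the semirings of the first kind. Section 5 returns to Geiger's question.

## 2. DEPENDENCY MODELS OVER SEMIRINGS

Let K be a commutative semiring with 0 ≠ 1. Take finitely many variables, each with a finite nonempty domain. A *K-relation* R assigns an element of K to every row, that is, to every assignment of values to all the variables. If ξ assigns values to some of the variables, R(ξ) is the sum of R over the rows that extend ξ. In particular, R(∅) is the sum over all rows.

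**Definition** ([2], [3]): Let X, Z, Y be disjoint sets of variables, with X and Y nonempty. R *satisfies* I(X,Z,Y) if

$$R(\xi\zeta)\,R(\zeta\eta)=R(\xi\zeta\eta)\,R(\zeta)$$

for all values ξ, ζ, η of X, Z, Y. The *width* of the statement is |X|+|Y|+|Z|.

The standard cases are the following.

| Semiring | Dependency model |
|---|---|
| nonnegative reals | probability |
| ℕ | multiset databases |
| (ℕ∪{∞}, min, +) | Spohn's ranking functions [4] |
| ([0,1], max, ·) | possibility with product |
| ([0,1], max, min) | possibility with minimum |
| Boolean semiring 𝔹 | relations and their EMVDs |

Symmetry and decomposition hold over every K. We call K a *semigraphoid semiring* if all K-relations also obey

(2.a) Weak union: I(X,Z,YW) → I(X,ZW,Y),

(2.b) Contraction: I(X,Z,W) & I(X,ZW,Y) → I(X,Z,YW).

Hannula [3] proved these axioms whenever nonzero factors can be cancelled and sums of nonzero elements are nonzero. They also hold in bounded distributive lattices, because homomorphisms to 𝔹 separate the elements of such a lattice. This covers the table. We shall assume only (2.a) and (2.b).

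A *Horn axiom* σ₁ & … & σₙ → σ is *valid over K* if every K-relation that satisfies its antecedents satisfies σ. The *membership problem* asks whether a given Horn axiom is valid. The problem *of width k* allows any number of variables, but only statements of width at most k. Width 2 is trivial. The relation in which x = y is binary and all other variables are constant shows that I(x,∅,y) follows only from itself or its symmetric image.

Geiger [1] obtained his incompleteness theorem for DAGs from long axioms with antecedents I(Aᵢ₊₁,Aᵢ,Aᵢ₊₂), following Parker and Parsaye's construction for EMVDs [5] (see also [6]). Studený proved similar theorems for probability [7] and for ranking functions [8]. Probabilistic membership is decidable when all conditioning sets are empty [9]. In general it is undecidable, by Li [10] and by Kühne and Yashfe [11], whose proofs encode algebraic structures by functional dependencies among the variables. For EMVDs it is undecidable by Herrmann [12].

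Wong, Butz and Wu [13] argued that probability and databases agree on the solvable classes of statements. The question of how the axioms depend on the semiring was raised in [2] and pursued in [3] and [14].

**Definition:** K is *relational* if for every a ∈ K there is c ∈ K with (1+c)a² = (1+c)a.

The last two semirings of the table are relational. The first four are not.

**THEOREM 2.1:** Let K be a semigraphoid semiring.

(a) If K is not relational, its membership problem of width 3 is undecidable. This remains so for axioms that hold for d-separation in every DAG.

(b) If K is relational, its valid Horn axioms are those of EMVDs in finite relations. Its membership problem is decidable for width 3 and undecidable for width 4.

The main tool is a reading of I(x,z,y) as a rule that exchanges the words xy and xzy. We write o for an extra variable with a single value. Then I(x,∅,y) is the same as I(x,o,y), and I(x,y,o) and I(o,x,y) always hold.

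**Example:** The statements I(a,z,b), I(z,v,b), I(a,z,v) and I(a,∅,v) permit the steps

ab ↔ azb ↔ azvb ↔ avb ↔ aovb ↔ aob.

In probability, a word stands for a product of transition matrices, and each step is a Chapman–Kolmogorov equation. Hence I(a,∅,b) follows.

Two difficulties arise in general. A semigraphoid semiring need not have transition matrices, since it need not allow division. Also, a semiring without subtraction makes counterexamples harder to build.

## 3. UNDECIDABILITY OF THREE-VARIABLE AXIOMS

**THEOREM 3.1:** From a deterministic Turing machine T one can compute a Horn axiom H(T), whose statements have width at most 3, such that:

(i) H(T) holds in every DAG, for every substitution of disjoint sets of nodes for its variables.

(ii) If T accepts the blank tape, H(T) is valid over every semigraphoid semiring.

(iii) If T halts and rejects the blank tape, H(T) fails in an ℕ-relation with positive entries, and also in a ranking function with finite ranks.

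Theorem 2.1(a) follows in this way. By Lemma 3.2 below, the axioms valid over a non-relational K are valid either for all ℕ-relations or for all ranking functions with finite ranks. So H(T) is valid over K if T accepts, and invalid if T rejects. No algorithm separates the accepting machines from the rejecting ones.

Lemma 3.2 extracts the algebra contained in (2.a) and (2.b). Lemma 3.3 uses it to justify rewriting. We then construct H(T), prove (i) and (ii), and obtain (iii) from Lemmas 3.4–3.6.

Write a ≤ b if a+c = b for some c. Recall that *localizing* a semiring at a multiplicative set S means forming fractions with denominators in S. Two elements a, b become equal exactly when ua = ub for some u ∈ S. The elements 1+c of K form a multiplicative set. Let L be the localization of K at this set.

**Lemma 3.2:** Let K be a semigraphoid semiring.

(a) K and L have the same valid Horn axioms, and 0 ≠ 1 in L.

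(b) L and all its localizations obey the following *cancellation law*: if sᵏa = sᵏb and a+b ≤ st for some k and t, then a = b.

(c) If K is relational, L is a bounded distributive lattice. Otherwise ℕ or (ℕ, min, +) embeds in L.

**Proof:** (a) Suppose that the image in L of a K-relation R satisfies I(X,Z,Y). Then the finitely many defining equations hold in K after multiplication by a single u = 1+c. Add a binary variable w, and put R\*(t,0) = R(t) and R\*(t,1) = cR(t).

The equations for I(X,Z,Yw) in R\* are those for I(X,Z,Y) in R, multiplied by u or by uc. So they hold. Weak union gives I(X,Zw,Y), which at w = 0 says that R satisfies I(X,Z,Y).

Thus R and its image satisfy the same statements. Every L-relation is an invertible multiple of such an image, so the valid axioms agree. The relation with entry 1 at x = y = 0 and at x = y = 1, and 0 elsewhere, violates I(x,∅,y). Hence L is not trivial.

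(b) First let a, b, c ∈ K, put s = a+b+c, and suppose sa = sb. Take binary variables x, z and a ternary variable y. Let R be 1 wherever z = 0. At z = 1 let R be the table

$$\begin{pmatrix}a&b&c\\ b&a&c\end{pmatrix},$$

with rows indexed by x and columns by y.

R satisfies I(x,z,y), because s(a+b) = 2sa = 2sb. It satisfies I(x,∅,z), because its marginal on xz does not depend on x. Contraction gives I(x,∅,yz). The first column then yields

$$(6+2s)a=(3+s)(a+b)=(6+2s)b.$$

So a = b in L.

Now let a, b, c lie in a localization of L, with (a+b+c)a = (a+b+c)b. After multiplication by a suitable common denominator, they come from elements of K that satisfy this equation in K. So again a = b.

If sa = sb and st = a+b+c, this applies to (st)a = (st)b and proves the law for k = 1. For larger k, apply that case to sᵏ⁻¹a and sᵏ⁻¹b, and use induction.

(c) If K is relational, the image of each element of K satisfies a² = a. The invertible elements 1+c then equal 1. So a² = a and 1+a = 1 throughout L, and these identities make L a bounded distributive lattice. Suppose now that K is not relational.

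*Case 1:* 1+1 ≠ 1 in L. If ℕ → L were not injective, its image would be finite. Since 2 is invertible, 2ʲ = 1 for some j ≥ 1. The invertible element u = 1+2+…+2ʲ⁻¹ would satisfy 2u = u, giving 2 = 1. So ℕ embeds.

*Case 2:* 1+1 = 1 in L. There is θ with 1+θ = 1 and θ² ≠ θ. Indeed, if some 1+a differs from 1, take its inverse. Otherwise take any element that differs from its square.

Then θᵐ+θⁿ = θ^min(m,n). If two powers of θ were equal, we would have θᵐ = θᵐ⁺¹ for some m. Then θᵐθ = θᵐθ² and θ+θ² = θ, so cancellation would give θ = θ². Hence n ↦ θⁿ embeds (ℕ, min, +). □

A *word* is a sequence of variables in which neighbours are distinct. A *step* for R replaces a factor xy by xzy, or conversely, where R satisfies I(x,z,y).

**Lemma 3.3:** Let R be an L-relation, with L as in Lemma 3.2. If steps for R lead from the word x₀y₀ to x₀oy₀, then R satisfies I(x₀,∅,y₀).

**Proof:** Take the domains to be disjoint, and let V be their union. Fix values α of x₀ and β of y₀, and fix the sequence of steps. For a set Ω ⊆ V containing the value of o, let L_Ω be obtained from L by inverting R(ξ) for all ξ ∈ Ω. Put

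$$s_\Omega=\sum_{\zeta\in V\setminus\Omega}R(\zeta).$$

An *Ω-assignment* of a word gives values ξ₀ = α, ξ₁, …, ξₙ = β to its positions, with all inner values in Ω. Different occurrences of a variable may receive different values. Its *weight* in L_Ω is

$$\frac{R(\xi_0\xi_1)R(\xi_1\xi_2)\cdots R(\xi_{n-1}\xi_n)}{R(\xi_1)\cdots R(\xi_{n-1})}.$$

Let W_Ω(w) be the total weight of the Ω-assignments of w. For the first and last words this is, respectively,

$$\mu=R(\alpha\beta),\qquad \nu=R(\alpha)R(\beta)/R(\emptyset).$$

Consider a step between a word w, with factor xy, and the longer word w′, with factor xzy. Given an Ω-assignment of w and any value ζ of z, form the *refined weight* by replacing the factor R(ξη) at xy with R(ξζη).

Summing over ζ recovers the weight. If ζ ∈ Ω, the refined weight equals the weight of the corresponding assignment of w′, by I(x,z,y). Therefore

$$W_\Omega(w)=W_\Omega(w')+q_\Omega,$$

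where q_Ω is the sum of the refined weights with ζ ∉ Ω. Let P_Ω and N_Ω be the sums of the q_Ω over the inserting and the deleting steps, respectively. Following the steps in order gives

$$\mu+N_\Omega=\nu+P_\Omega. \tag{1}$$

Call an element *s-bounded* if it is ≤ ns for some integer n. A refined weight is R(ξζη) times factors of the form R(γδ)/R(γ), each of which is ≤ 1. So it is ≤ R(ζ). Hence P_Ω and N_Ω are s_Ω-bounded.

Write a ≈ₛ b if a+ns = b+ns for some n. This is an equivalence compatible with addition, and an s-bounded summand can be cancelled from its two sides.

We prove by downward induction on Ω that, in L_Ω and with s = s_Ω,

$$P_\Omega\approx_s N_\Omega\quad\text{and}\quad \mu=\nu. \tag{2}$$

For Ω = V we have P_Ω = N_Ω = 0, and (1) applies.

Otherwise take any γ ∉ Ω, put Ω′ = Ω∪{γ}, and work in L_Ω′. Let F(w) be the total weight of the Ω′-assignments of w that have γ as an inner value. For every step,

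$$F(w)+q_\Omega=F(w')+q_{\Omega'}.$$

Indeed, both sides sum the refined weights of all pairs (Ω′-assignment of w, value ζ) in which ζ or some inner value lies outside Ω. Since F vanishes on the first and last words, following the steps gives

$$P_\Omega+N_{\Omega'}=N_\Omega+P_{\Omega'}.$$

We have s_Ω′ ≤ s. So P_Ω′ and N_Ω′ are s-bounded, and by induction P_Ω′ ≈ₛ N_Ω′. It follows that P_Ω ≈ₛ N_Ω in L_Ω′.

Choose n large enough for all γ, and put a = P_Ω+ns and b = N_Ω+ns in L_Ω. For every γ ∉ Ω, multiplication by some power of R(γ) makes a and b equal. Expanding a high power of s shows that sᵏa = sᵏb. Since a+b is s-bounded, cancellation gives a = b. This is the first half of (2).

By induction μ = ν in each L_Ω′, so likewise sᵏμ = sᵏν in L_Ω for some k. Cancellation, applied to sμ and sν, gives sμ = sν. By (1) and the first half of (2), there is n with μ+ns = ν+ns. Call this element t. Then

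$$t\mu=\nu\mu+ns\mu=\mu\nu+ns\nu=t\nu,\qquad \mu+\nu\le 2t.$$

Cancellation gives μ = ν, and (2) is proved.

Finally let Ω contain only the value of o. By (2), the elements R(αβ)R(∅) and R(α)R(β) of L become equal after multiplication by a power of R(∅). Their sum is ≤ 2R(∅)², so they are equal. □

**Construction of H(T).** We begin with Post's encoding of a machine by words [15]. Let q₀ be the initial state, f the accepting state and ␣ the blank. The accepting and rejecting states have no instructions. We may assume that some instruction enters f, adding an unreachable one if necessary.

A configuration is a word #ℓqr#, where q is a state and ℓ, r are tape words with r nonempty. An instruction that reads s in state q, writes s′ and enters q′ gives the following rules, for all tape symbols t:

- for a right move, qst → s′q′t and qs# → s′q′␣#;
- for a left move, tqs → q′ts′ and #qs → #q′␣s′.

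Let M be the monoid presented by these rules, read as equations. Let w₀ = #q₀␣#.

For w₀ and for each side of each rule, say e₁…eₙ, introduce new letters p₂,…,pₙ and the *equations*

e₁e₂ = p₂, p₂e₃ = p₃, …, pₙ₋₁eₙ = pₙ.

All new letters are distinct, except that the two sides of a rule share their last letter pₙ. Let g be the last letter for w₀. Every equation has the form uv = w with three distinct letters. Every letter e denotes an element ē of M, the class of a nonempty word, and each equation holds in M.

The variables of H(T) are all the letters, three variables A, C, D, and two variables E, F for each equation. An equation uv = w contributes nine antecedents, using its own E and F:

I(D,F,C), I(u,D,F), I(F,C,v),

I(C,E,u), I(E,u,F), I(E,F,v),

I(E,v,D), I(E,w,D), I(C,E,w).

The remaining antecedents are I(A,C,g), I(A,g,D) and I(f,∅,D). The conclusion is I(A,∅,D).

**Proof of Theorem 3.1(i):** We use the shortest-path argument of [1, Lemma 3.1]. If I(x,z,y) holds in a DAG, every path from x to y without a head-to-head node has an inner node in z.

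Suppose there is such a path from A to D. The statements I(A,g,D), I(A,C,g) and I(C,E,g) give a subpath from E to D, where E belongs to the equation uv = g. Take a shortest path from E to D without a head-to-head node. The statements I(E,v,D), I(E,F,v), I(E,u,F) and I(u,D,F), applied in turn, place a node of D strictly inside it. This contradicts its minimality. □

**Proof of Theorem 3.1(ii):** By Lemma 3.2(a) it suffices to consider an L-relation that satisfies the antecedents. The nine statements of an equation, in the order listed, give the steps

CuDCvD ↔ CuDFCvD ↔ CuFCvD ↔ CuFvD ↔ CEuFvD ↔ CEFvD ↔ CEvD ↔ CED ↔ CEwD ↔ CwD.

Represent a string of letters e₁…eₙ by the word A(Ce₁D)…(CeₙD). Every use of an equation is then a sequence of steps. Moreover AD ↔ AgD ↔ ACgD.

If T accepts, the equations transform g into w₀ and then into a configuration containing f. So steps lead from AD to a word containing fD. Insert o between f and D. Then delete the other inner letters by the statements I(x,y,o) and I(o,x,y). This leaves AoD, and Lemma 3.3 applies. □

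For the rest of the proof assume that T halts and rejects. Call (x,z,y) a *triple* if I(x,z,y) is an antecedent of width 3, written in the order above. For each triple draw arrows x→z, z→y and x→y. Inspection of the list shows that no two variables have arrows in both directions. Hence a set of three variables carries at most one triple.

For each variable y, let G_y be the digraph with an arc x⇒z for each triple (x,z,y).

**Lemma 3.4:** One can give the variables disjoint finite sets of *tokens*, give each token ξ a height h(ξ) ∈ ℕ, and define *links* ξ ≺ η from tokens of x to tokens of y along the arrows x→y, so that:

(a) If ξ ≺ η, then h(ξ) < h(η).

(b) For a triple (x,z,y) and tokens ξ of x and η of y, we have ξ ≺ η iff ξ ≺ ζ ≺ η for some token ζ of z. This ζ is unique.

(c) There is a link from A to D, and none from f to D.

Moreover:

(d) Each G_y is acyclic and has at most one directed path between any two vertices.

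**Proof:** The rules and their reverses take configurations to configurations, and a configuration has at most one successor. So the configurations that lead to the final configuration of our run form a set closed under the rules in both directions. This set contains the class of w₀ in M. No rule shortens a word, so this class is finite. None of its words contains f.

Let Q be the set of classes of prefixes of these words, including the empty prefix. Q is finite and closed under left divisors. Each p ∈ Q is a finite class, since appending a fixed word maps it into the class of w₀. Let |p| be the length of its longest word.

Label the arrows by elements of M as follows:

- e→D has label ē, for each letter e;
- for an equation uv = w, the arrows u→F, E→F and E→v have label ū, and E→D has label w̄;
- A→D has label ḡ;
- all other arrows have label 1.

In each triple (x,z,y), the label of x→y is the product of the labels of x→z and z→y.

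The tokens of x are the pairs (p,x) with p ∈ Q. If x→y has label m and pm ∈ Q, put (p,x) ≺ (pm,y). This gives (b) and (c).

Give A, D, the F's, C, the E's and the letters the levels 0, 1, 2, 3, 4 and 5, respectively. Arrows with label 1 raise the level, and the other labels raise |p|. So h(p,x) = 6|p| + level(x) gives (a).

For (d), we list the arcs. G_A and G_E have none. G_C has the arcs D⇒F. Each G_F is a path E⇒u⇒D. In G_D every arc goes from A or from an E to a letter.

For a letter e, the graph G_e has a path E⇒F⇒C for each equation with v = e. It has an arc C⇒E for each equation with u = e or w = e, and the arc A⇒C if e = g. No equation is of both types, so (d) holds. □

**Lemma 3.5:** H(T) fails in an ℕ-relation with positive entries.

**Proof:** A value of x is a choice of a sign t_ξ = ±1 for each token ξ of x. For each arrow x→y put

$$k_{xy}=\sum_{\xi\prec\eta}\varepsilon^{\,h(\eta)-h(\xi)}\,t_\xi t_\eta ,$$

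where the sum runs over the links from x to y. For a triple (x,z,y), Lemma 3.4(b) shows that the average of k_xz k_zy over the values of z is k_xy. Define

$$\varphi=1+\sum_{x\to y}k_{xy}+\sum_{(x,z,y)}\bigl(k_{xz}k_{zy}-k_{xy}\bigr).$$

For small rational ε > 0, the function φ is positive and rational.

Each term other than 1 averages to zero over any one of its two or three variables. So averaging φ over the variables outside a set keeps exactly the terms whose variables lie in that set. The result is 1 on a single variable and 1+k_xy on an arrow. On a triple it is

$$1+k_{xz}+k_{zy}+k_{xz}k_{zy}=(1+k_{xz})(1+k_{zy}).$$

Hence all antecedents of width 3 hold. By Lemma 3.4(c), k_fD = 0 and k_AD ≠ 0. So I(f,∅,D) holds and I(A,∅,D) fails. Multiply φ by a common denominator. □

The preceding proof uses subtraction. For ranking functions we use ranks that grow geometrically along the links instead.

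**Lemma 3.6:** H(T) fails in a ranking function with finite ranks.

**Proof:** The values of a variable are its tokens and a default value ∗, which has no links. Put r(∗) = 0, and r(ξ) = 3^h(ξ) for a token ξ. For values along an arrow put

$$r(\xi,\eta)=\begin{cases}r(\eta)&\text{if }\xi\prec\eta,\\ r(\xi)+r(\eta)&\text{otherwise.}\end{cases}$$

The *cost* of the values ξ, ζ, η on a triple is

$$r(\xi,\zeta,\eta)=r(\xi,\zeta)+r(\zeta,\eta)-r(\zeta).$$

This is r(ξ)+r(ζ)+r(η), with the first term omitted if ξ ≺ ζ and the second omitted if ζ ≺ η. Let the rank κ(t) of a row t be the largest cost of a triple in t.

We claim that the marginal of κ on each triple equals the cost. The marginal is clearly at least the cost, so we need rows that attain it.

For a link ξ ≺ η from x to y, define a row t[ξ,η] as follows. Give x the value ξ and y the value η. Follow the directed paths of G_y from x. Along an arc x′⇒z′, if x′ has received ξ′ ≺ η, give z′ the unique token ζ′ with ξ′ ≺ ζ′ ≺ η. By Lemma 3.4(d) this is unambiguous. Give all other variables the value ∗.

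Every token in this row other than η is linked to η. Its variable therefore has an arrow into y, and its value of r is at most r(η)/3. It follows that every triple costs at most r(η):

- A triple without y costs at most three times r(η)/3.
- In a triple (x′,z′,y), each of the first two values is either ∗ or linked to the next value.
- In a triple (x′,y,y′), the first value is ∗ or linked to η, and the last is ∗.
- In a triple (y,z′,y′), the last two values are ∗.

Now fix values ξ, ζ, η on a triple (x,z,y), with cost ρ. We extend them to a row of rank at most ρ.

*Case 1:* Neither ξ ≺ ζ nor ζ ≺ η. Then ρ = r(ξ)+r(ζ)+r(η). Put ∗ everywhere else.

*Case 2:* ξ ≺ ζ ≺ η. Then ρ = r(η). Use t[ξ,η], which gives z the value ζ.

*Case 3:* Only ξ ≺ ζ. Then ρ = r(ζ)+r(η). The row t[ξ,ζ] has ∗ at y, because z→y. Change this entry to η. Only triples containing y are affected.

If such a triple omits z, it costs at most r(η)+2r(ζ)/3. If it contains z and its third value is ∗, it costs at most ρ. Otherwise its third variable x′ has an arrow into z. The triple is then (x′,z,y), and its first value is linked to ζ, so it costs at most ρ.

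*Case 4:* Only ζ ≺ η. Then ρ = r(ξ)+r(η). Since x⇒z and G_y is acyclic, x is not reachable from z. So t[ζ,η] has ∗ at x. Change this entry to ξ. Only triples containing x are affected.

If such a triple omits y, it costs at most r(ξ)+2r(η)/3. If it contains y and its third value is ∗, it costs at most ρ. Otherwise its third variable z′ is reachable from z in G_y. The triple cannot be (z′,x,y), for then x would be reachable too. So it is (x,z′,y), its middle value is linked to η, and it costs at most ρ.

This proves the claim.

The number r(ξ,η) is at least r(ξ) and at least r(η), and it equals either one when the other value is ∗. Minimizing the cost therefore gives the marginals r(ξ,ζ), r(ζ,η), r(ξ), r(ζ) and r(η), and overall minimum 0. The definition of the cost is now exactly the equation for I(x,z,y).

The letter f occurs as u or v in some equation, so f and D are consecutive in a triple. There is no link between them, so I(f,∅,D) holds. Finally, take a link ξ ≺ η from A to D. Lemma 3.4(b), applied to (A,g,D), gives

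κ(ξη) ≤ r(η) < κ(ξ)+κ(η).

So I(A,∅,D) fails. □

This completes the proofs of Theorem 3.1 and Theorem 2.1(a). The use of a word problem with finite counterexamples follows Gurevich and Lewis [16], who applied it to template dependencies.

**Corollary 3.7:** Consider any one of these classes on finite domains: probability distributions, strictly positive distributions, ℕ-relations, or ranking functions. No sound and recursively enumerable proof system derives all its valid Horn axioms of width 3. This holds even if proofs may use disjunctive axioms, wider statements and extra variables.

**Proof:** The invalid axioms are recursively enumerable. For distributions, enumerate the domain sizes and use Tarski's decision procedure for the reals. In the other cases, enumerate the relations. If the valid axioms were enumerable too, validity would be decidable, contrary to Theorem 3.1. □

## 4. EXTENSION OF THE CLASSIFICATION TO RELATIONAL SEMIRINGS

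Let K be a relational semigraphoid semiring. By Lemma 3.2, L is a nontrivial bounded distributive lattice. It contains 𝔹, so every axiom valid over L is valid over 𝔹.

Conversely, homomorphisms L → 𝔹 separate the elements of L, by the prime ideal theorem. A counterexample over L therefore maps to one over 𝔹. So the valid axioms of K are those of finite relations, and Theorem 2.1(b) follows from Theorems 4.1 and 4.2 below.

For an ordinary relation, I(X,Z,Y) says that whenever two rows agree on Z, some row agrees with the first on XZ and with the second on YZ. This is a first-order condition, and it makes sense for infinite relations too.

**THEOREM 4.1:** Suppose every antecedent of a Horn axiom has at most one conditioning variable. If the axiom fails in some relation, it fails in a finite one. Hence the validity of such axioms over 𝔹 is decidable.

**Proof:** The second assertion follows from the first, by searching in parallel for a first-order proof and for a finite counterexample. For the first we build a finite model from a well-quasi-order, in the manner of Blok and van Alten [17].

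We may assume that each antecedent has exactly one conditioning variable. To arrange this, add a constant column o. Replace antecedents I(X,∅,Y) by I(X,o,Y) and antecedents I(X,z,Y) by I(Xo,z,Y), and add o to the conditioning set of the conclusion. From a finite counterexample to the new axiom, the rows with a suitable value of o form a counterexample to the old one.

Let r be a counterexample. There are rows t₁, t₂ for which the conclusion demands a partial row τ, on a set S of variables, that no row of r extends.

A *pattern* is a finite rooted tree whose edges are labelled by variables. Some elements of S are placed on its nodes as *marks*, each at most once. A *realization* maps the nodes to rows of r so that the ends of an x-edge agree on x, and a node marked x has the value τ(x) at x.

Let [P] be the set of images of the root under realizations of P. Call P *realized* if [P] is nonempty, and *full* if it carries all the marks. We use the following notation.

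- 1 is a single unmarked node, and ⟨x⟩ is a single node marked x.
- PQ identifies the roots of P and Q. It is defined when their marks are disjoint.
- xP joins a new root to the root of P by an x-edge.

Write P ⊑ P′ if P and P′ have the same marks and, for every Q with the complementary marks, P′Q is realized whenever PQ is. For patterns with the same marks, [P] ⊆ [P′] implies P ⊑ P′. The preorder ⊑ is preserved by products. It is also preserved by P ↦ xP, since (xP)Q and P(xQ) differ only in their root.

*The preorder has finitely many classes.* If a pattern obtained from P by contracting edges is realized, then so is P. Consider the realized patterns with no realized proper contraction, ignoring roots. They have no unmarked leaves. Each is therefore one of finitely many marked trees, with its edges replaced by labelled paths.

Higman's lemma [18] says that every infinite sequence of k-tuples of words over a finite alphabet contains two tuples, one of which is componentwise a subsequence of the other. So if there were infinitely many of these patterns, one would be a proper contraction of another, which is impossible.

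Hence there is N such that every realized pattern has a realized contraction with at most N edges. The class of P is then determined by the set of its contractions with at most N edges, and there are finitely many such sets.

A *type* is a set Φ of patterns that contains 1, is closed under products, is closed upward under ⊑, and has all its full members realized. There are finitely many types. Regard a type as a row whose value at x is

$$\Phi(x)=\{P : xP\in\Phi\}.$$

Let r′ be the finite relation formed by these rows.

*The conclusion fails in r′.* For t ∈ r, the upward closure Φ_t of {P : t ∈ [P]} is a type. If t and t′ agree on x, then Φ_t(x) = Φ_t′(x). Indeed, if t ∈ [Q] and Q ⊑ xP, then t′ ∈ [xQ] and xQ ⊑ xxP ⊑ xP.

If r′ satisfied the conclusion, we could apply it to the types of t₁ and t₂. The resulting type would contain x⟨x⟩, and hence ⟨x⟩, for every x ∈ S. It would then contain their product, which is full and not realized. This is impossible.

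*Each antecedent I(X,z,Y) holds in r′.* Let Φ(z) = Ψ(z). Let A range over the members of Φ that are products, possibly empty, of patterns xP with x ∈ Xz. Let B range over the corresponding members of Ψ, for Yz. Let Θ be the upward closure of the products AB.

Since B ⊑ zB, the pattern zB lies in Ψ, and hence in Φ. So A(zB) ∈ Φ. Membership in [A] depends only on the values on Xz, and membership in [B] only on those on Yz. Since r satisfies the antecedent, [A(zB)] ⊆ [x(AB)] for each x ∈ Xz. Thus x(AB) ∈ Φ.

In particular a full AB is realized, and it follows that Θ is a type. If AB ⊑ xP with x ∈ Xz, then x(AB) ⊑ xxP ⊑ xP, so xP ∈ Φ. This proves Θ(x) ⊆ Φ(x), and the reverse inclusion is immediate. Symmetrically, Θ agrees with Ψ on Yz. □

**THEOREM 4.2:** The membership problem of width 4 over 𝔹 is undecidable.

**Proof:** Herrmann [12] proved that implication between EMVDs in finite relations is undecidable. Take an instance on a set U of variables. Adding one new variable to every conditioning set does not change the answer, so assume these sets are nonempty.

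For every nonempty S ⊆ U introduce two variables n_S and n′_S, its *names*. Replace each I(X,Z,Y), including the conclusion, by I(n_X,n_Z,n_Y). Add as antecedents all statements I(x,z,y) and I(x,zw,y) on distinct names in which the set named by x is contained in the union of the sets named in the middle position.

A counterexample to the old axiom gives one to the new axiom: let each name of S carry the tuple of values on S.

Conversely, let r satisfy the new antecedents. Join two rows if they agree on n_S or on n′_S, and call the connected components *S-classes*. Each value of n_S that occurs in r belongs to one S-class.

Let y and w name two other sets. The added antecedents and contraction give I(n′_S,n_S,yw) and I(n_S,n′_S,yw). So values of n_S and n′_S that share a row occur with the same values of yw. This yields a replacement property:

> In the projection of r on the unprimed names of at most three different sets, any coordinate may be replaced by another value of the same class.

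It follows that I(n_X,n_Z,n_Y) holds iff the same statement holds for the X-, Z- and Y-classes.

Suppose S ⊊ S₁. By I(n_S,n_{S₁},n′_S), rows that agree on n_{S₁} lie in the same S-class. By the replacement property, the S₁-class determines the S-class. In the same way, if S is the disjoint union of nonempty sets S₁ and S₂, the statement I(n_S,n_{S₁}n_{S₂},n′_S) shows that the S₁-class and the S₂-class together determine the S-class.

By induction, two rows lie in the same S-class iff they lie in the same {v}-class for every v ∈ S. Form a relation on U whose column v records the {v}-class. It satisfies I(X,Z,Y) iff r satisfies I(n_X,n_Z,n_Y). So a counterexample to the new axiom gives one to the old. □

## 5. CONCLUSIONS

Geiger hoped that a common setting would let database results serve other dependency models. For semigraphoid semirings on finite domains, Theorem 2.1 gives the exact extent of this for the membership problem of bounded width. Either the semiring has the same Horn axioms as databases, and every result about these axioms transfers, or its membership problem is undecidable at width 3, where the database problem is decidable. In particular, a class of statements can be solvable for databases and unsolvable for probability, which limits the correspondence proposed in [13].

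The theorem also bears on the use of DAGs as representations. Every axiom H(T) holds for d-separation, by Geiger's own shortest-path argument. Yet no algorithm can tell which of these axioms hold for probability, or over any other non-relational semigraphoid semiring.

We have made no claim about semirings that violate weak union or contraction. We also leave open whether Corollary 3.7 extends to every non-relational semigraphoid semiring.

## REFERENCES

[1] D. Geiger. The non-axiomatizability of dependencies in directed acyclic graphs. Technical Report R-83, CSD-870048, UCLA, 1987.

[2] T. Barlag, M. Hannula, J. Kontinen, N. Pardal, J. Virtema. Unified foundations of team semantics via semirings. Proc. KR, 2023.

[3] M. Hannula. Conditional independence on semiring relations. Proc. ICDT, 2024. arXiv:2310.01910.

[4] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics* II, Kluwer, 1988.

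[5] D. S. Parker, K. Parsaye-Ghomi. Inferences involving embedded multivalued dependencies and transitive dependencies. Proc. ACM SIGMOD, 1980.

[6] Y. Sagiv, S. Walecka. Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. J. ACM 29, 1982.

[7] M. Studený. Conditional independence relations have no finite complete characterization. Trans. 11th Prague Conference, vol. B, Kluwer, 1992, 377–396.

[8] M. Studený. Conditional independence and natural conditional functions. Int. J. Approximate Reasoning 12, 1995.

[9] D. Geiger, A. Paz, J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. Information and Computation 91, 1991.

[10] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Information Theory 69, 2023.

[11] L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

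[12] C. Herrmann. On the undecidability of implications between embedded multivalued database dependencies. Information and Computation 122, 1995, 221–235. Corrigendum: 204, 2006, 1847–1851.

[13] S. K. M. Wong, C. J. Butz, D. Wu. On the implication problem for probabilistic conditional independency. IEEE Trans. Systems, Man, and Cybernetics A 30, 2000.

[14] M. Hirvonen. Implication problems over positive semirings. arXiv:2510.08112.

[15] E. L. Post. Recursive unsolvability of a problem of Thue. J. Symbolic Logic 12, 1947.

[16] Y. Gurevich, H. R. Lewis. The inference problem for template dependencies. Information and Control 55, 1982.

[17] W. J. Blok, C. J. van Alten. On the finite embeddability property for residuated ordered groupoids. Trans. Amer. Math. Soc. 357, 2005.

[18] G. Higman. Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) 2, 1952.
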